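# Complexity of Exact and Approximate Inferences after Earlier Observations in Polytree-Shaped Semi-Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Cozman (2013) computed in polynomial time the sign of the influence of a single observation in a binary polytree-shaped semi-qualitative probabilistic network. We determine how far this extends when the observation follows earlier ones. For explicit tables, input size SZ and at most $d$ parents per node, the sign can be found in time $2^{O(d\log d)}\mathrm{poly}(\mathrm{SZ})$, which is $\mathrm{SZ}^{O(\log\log \mathrm{SZ})}$. Our main result is that this is optimal even for the crudest approximation. Under Gap-ETH, for every fixed $\varepsilon<1$, time $2^{o(d\log d)}\mathrm{poly}(\mathrm{SZ})$ does not suffice to distinguish an observation that can never raise the probability of the query from one that can raise it by $\varepsilon$. This holds with one earlier observation and one numeric node. The reduction uses very small probabilities. If all numeric entries are at least $\mu$, a randomized algorithm makes the distinction in time $(\log\frac{d}{\varepsilon\mu})^{O(d)}\mathrm{poly}(\mathrm{SZ})$. Under randomized ETH this is also optimal, for $\mu=1/4$ and margins $\varepsilon(d)$ between $2^{-d}$ and $d^{-8}$ that satisfy a mild regularity condition.

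## Introduction

Qualitative probabilistic networks describe dependences by signs (Wellman 1990), and semi-qualitative probabilistic networks (SQPNs) let some nodes carry numeric tables instead (Renooij and van der Gaag 2002). Exact inference in general SQPNs is hard (de Campos and Cozman 2005). For binary polytrees, de Campos and Cozman (2013) studied the sign of $P(q\mid\mathbf e)-P(q)$. They proved coNP-hardness for multiple observations. For one observation they gave an algorithm that is linear in the number of nodes and quadratic in $2^d$, and suggested that it is probably the limit of tractability. They left efficient inexact algorithms for future work.

Sign propagation usually addresses a question that lies between these two cases: what is the effect of one new observation, *given those already made* (Druzdzel and Henrion 1993a; Renooij and van der Gaag 2002)? This question includes explaining away. Druzdzel and Henrion (1993b) showed that the sign is then governed by a quadratic form in the distribution of the unobserved causes, so that checking extreme distributions is not enough.

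We obtain three results for this question in binary polytrees with explicit tables.

1. It can be answered exactly in time $2^{O(d\log d)}\mathrm{poly}(\mathrm{SZ})$, with any number of earlier observations (Theorem 5). So it is not coNP-hard unless the Exponential Time Hypothesis (ETH) fails.
2. Under Gap-ETH this exponent cannot be improved, even if we only have to separate "never raises the probability" from "can raise it by $0.99$" (Theorem 6). Under ETH the same holds for the margin $d^{-\eta}$, for every fixed $\eta>0$.
3. Approximation does help when numeric probabilities are bounded away from zero (Theorems 8 and 9). With entries at least $1/4$ and a margin of about $d^{-8}$, the randomized complexity is $\mathrm{SZ}^{\Theta(\log\log\log \mathrm{SZ})}$ under randomized ETH.

The closest earlier algorithm is due to Evfimievski, Fagin, and Woodruff (2010). They use real algebraic geometry to test, in time $N^{O(\log\log N)}$, whether two events on a cube of $N$ points are non-positively correlated under all product distributions. Theorem 5 combines that idea with the 2U algorithm (Fagiuoli and Zaffalon 1998). Our main contribution is the analysis of the approximate question, for which we know of no earlier bounds.

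Several standard ideas enter the proofs. The lower bounds use permutations to store $d\log d$ bits (Lokshtanov, Marx, and Saurabh 2018), a collision penalty (Motzkin and Straus 1965), birthday repetition (Aaronson, Impagliazzo, and Moshkovitz 2014), and duplication of variables to remove squares (see Anagnostides, Panageas, and Yan 2026 for a recent use). The randomized algorithm uses rounding by sampling (Babichenko, Barman, and Peretz 2014), the orthogonal decomposition for product measures (O'Donnell 2014), and isolation by random weights (Mulmuley, Vazirani, and Vazirani 1987).

## Semi-Qualitative Probabilistic Networks

Every variable $X$ has two states, $x^0$ and $x^1$. A polytree is a digraph whose underlying undirected graph is a tree. Logarithms are to base two.

**Definition 1** *An SQPN $\mathcal N$ is an acyclic digraph whose nodes are numeric or qualitative. A numeric node has a rational conditional probability table. A qualitative node $V$ may have any table $\theta(\cdot)=P(v^1\mid\cdot)$ that satisfies its assessments. An influence of a parent $A$ prescribes one of the relations $\ge0$, $\le0$, $=0$ for*
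$$\theta(a^1,\mathbf x)-\theta(a^0,\mathbf x),$$
*and an additive synergy of parents $A,B$ prescribes one of them for*
$$\theta(a^1,b^1,\mathbf x)+\theta(a^0,b^0,\mathbf x)-\theta(a^1,b^0,\mathbf x)-\theta(a^0,b^1,\mathbf x),$$
*in each case for all states $\mathbf x$ of the other parents. Ambiguous assessments impose nothing, and a qualitative root is ambiguous. We write $P\in\mathcal N$ if $P$ is a product of admissible tables, one per node.*

Let $d\ge 2$ bound the number of parents, and let SZ be the length of the input in bits. As in de Campos and Cozman (2013), nodes are charged for full tables, so we may take $2^d\le\mathrm{SZ}$.

**Definition 2** *Let $Q,E$ be distinct nodes and let $\mathbf c$ be an instantiation of some other nodes. For $P\in\mathcal N$ with $P(e^1,\mathbf c)>0$, put*
$$I(P)=P(q^1\mid e^1,\mathbf c)-P(q^1\mid\mathbf c).$$
*The problem* SIGN *asks whether $I(P)>0$ for some $P$, and whether $I(P)<0$ for some $P$. The promise problem* GAP$_\varepsilon$ *asks to distinguish "$I(P)\ge\varepsilon$ for some $P$" from "$I(P)\le0$ for all $P$".*

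The observation $e^0$ is covered by renaming states. With $\mathbf c$ empty, SIGN is the single-observation query of de Campos and Cozman.

We use the hardness hypotheses in the following forms. ETH gives a constant $\Delta$ such that satisfiability of 3-CNF formulas with $n$ variables, each occurring in at most $\Delta$ clauses, cannot be decided in time $2^{o(n)}$ (Impagliazzo, Paturi, and Zane 2001). Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) gives constants $\Delta$ and $\gamma_0>0$ for which this remains true under the promise that, in unsatisfiable formulas, every assignment violates at least $\gamma_0n$ clauses. The bound on occurrences follows by expander replacement (Papadimitriou and Yannakakis 1991). Our reductions are deterministic, so the randomized versions of the hypotheses give the same bounds against randomized algorithms.

We also need one result from real algebraic geometry.

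**Lemma 3** (Basu, Pollack, and Roy 2006, Theorem 13.22) *Given $s$ integer polynomials in $k$ variables, of degree at most $D\ge2$ and with $b$-bit coefficients, one can compute in time $(sD)^{O(k)}\mathrm{poly}(b)$ a set of points that meets every connected component of every realizable sign condition, together with the signs at these points.*

The points are given by real univariate representations. The sign of a further polynomial at such a point is therefore a univariate sign computation. It takes time polynomial in the size of the representation and in the degree and length of that polynomial.

## Complexity Results

We first reduce a query to independent questions about $2\times2$ determinants, which gives the exact algorithm. We then prove the main lower bound. The last part treats tables whose entries are bounded away from zero.

### Exact Inferences

Let $J$ be the matrix with entries $J_{ab}=P(q^a,e^b,\mathbf c)$. Expanding the definition of $I$ gives
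$$I(P)=\frac{\det J}{P(\mathbf c)\,P(e^1,\mathbf c)}.\tag{1}$$
The denominator is positive whenever $\det J\ne0$.

**Lemma 4** *Given a query in a polytree SQPN, in time $\mathrm{poly}(\mathrm{SZ})$ we can either find that $J=0$ for all $P$, or compute families $\mathcal M_1,\dots,\mathcal M_p$ of non-negative $2\times2$ matrices with the following property. Up to positive scalar factors, the nonzero matrices $J$ are exactly the nonzero products $M_1\cdots M_p$ with $M_i\in\mathcal M_i$. Each family is of one of two types:*

*(i) it is described by $O(1)$ polynomials of bounded degree in $O(1)$ variables;*

*(ii) it is $\{(f_{ab}(x))_{a,b}:x\in[0,1]^k\}$ with $1\le k<d$, where each $f_{ab}$ is multilinear and its values are convex combinations of the entries of one numeric table.*

**Proof** Form the factor tree. It has a vertex for each variable, a vertex for each table joined to the variables that the table mentions, and a leaf for the indicator of each observation in $\mathbf c$. Direct every edge outside the path from $Q$ to $E$ towards that path. Such an edge has a variable $X$ as one endpoint. It carries a message $(m(0),m(1))$: the product of the factors behind the edge, summed over their variables other than $X$.

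Summing along the path writes $J$ as a product of matrices. A message entering a path variable contributes $\mathrm{diag}(m(0),m(1))$. A table $\theta$ on the path contributes the matrix with entries
$$\sum_{\mathbf y}\theta(a,b,\mathbf y)\prod_jm_j(y_j),$$
where $a,b$ are the states of its two path variables and the $m_j$ come from its other variables. Different matrices involve disjoint sets of tables. If a message is zero, then $J=0$. Otherwise we normalize each message to sum to one, which only rescales $J$, and identify it with the number $m(1)$.

Take a qualitative table and average it over the parents that send it messages, with those messages as weights. Regard the result as a table that ignores these parents. It is admissible: assessments involving an ignored parent hold with equality, and the others survive averaging. No message or matrix changes. At most two parents are not ignored, so each qualitative table may be restricted to a polytope of dimension at most four.

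We claim that the attainable values of a normalized message form a closed interval, possibly empty. As in the 2U algorithm, we work inwards from the leaves, multiplying messages at a variable two at a time. Each step applies a non-negative multi-affine map to a product of intervals and at most one of the above polytopes. Every output is a convex combination of the outputs at the vertices of this domain, so the extreme normalized values occur at vertices. If some vertex has nonzero output, then so does every point of the relative interior. The points with nonzero output thus form a connected set, and all intermediate values occur. This proves the claim.

Each step examines $2^{O(d)}$ vertices. The endpoints are attained with all qualitative tables at vertices of their polytopes, so they have $O(\mathrm{SZ})$ bits. Finally, parametrize each interval by $[0,1]$. Numeric tables on the path that receive messages give families of type (ii), and all other matrices give families of type (i). □

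For a family of type (ii) we write $F=f_{11}f_{00}-f_{10}f_{01}$.

**Theorem 5** *In polytree SQPNs,* SIGN *can be solved in time $2^{O(d\log d)}\mathrm{poly}(\mathrm{SZ})$.*

**Proof** By (1) and Lemma 4, it suffices to find the nonzero signs that the determinant attains in each family, and to multiply these sets of signs. For type (i), Lemma 3 does so in polynomial time. For type (ii), apply it to $F$ and to the $2k$ polynomials $x_i$ and $1-x_i$. Since $F$ has degree at most $2k$ and $k<d$, the bound follows. □

### Hardness with Large Margins

Both of our reductions pack a formula in the same way. Let $\varphi$ be a 3-CNF formula with $n$ variables, each occurring in at most $\Delta$ clauses. Let $m\ge32$ be a power of two, and put $t=m/8$ and $L=t\log m$.

Color the variables with $2\Delta+1$ colors so that variables in a common clause have different colors. Cut each color class into *blocks* of at most $L$ variables, with at most one incomplete block per class. No clause has two variables in one block, and the number $r$ of blocks satisfies
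$$\frac{16n}{\log m}\le 2mr\le\frac{16n}{\log m}+2m(2\Delta+1).\tag{2}$$
Split each block into $t$ *slots* of $\log m$ variables, adding unused variables if needed. An assignment is then a choice of a *label* in $\mathbb Z_m$ for each slot.

We use the following *pairing property*. For any $z_1,\dots,z_t\in\mathbb Z_m$, there are $2t$ distinct elements $a_j,a_j'\in\mathbb Z_m$ with $a_j+a'_j=z_j$. Indeed, when the $j$th pair is chosen, fewer than $m/4$ elements have been used. This excludes fewer than $m/2$ choices of $a_j$, and the condition $a_j\ne a_j'$ excludes at most two more.

**Theorem 6** *Consider SQPNs consisting of one numeric node $C$ and its $d$ parents. All parents are ambiguous roots, two of them are $Q$ and $E$, and $\mathbf c=c^1$.*

*(a) Under Gap-ETH, for every fixed $\varepsilon\in(0,1)$,* GAP$_\varepsilon$ *cannot be solved on these networks in time $2^{o(d\log d)}\mathrm{poly}(\mathrm{SZ})$.*

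*(b) Under ETH, the same holds with $\varepsilon=d^{-\eta}$ for every fixed $\eta>0$, and hence for* SIGN.

**Proof** We are given $\varphi$, which is either satisfiable or has at least $\nu$ violated clauses under every assignment. Here $\nu=\lceil\gamma_0n\rceil$ in (a) and $\nu=1$ in (b). Put $\delta=1/6$ in (a) and $\delta=\min\{\eta,1\}/6$ in (b). Pack $\varphi$ using the largest power of two $m\le n^\delta$, and set
$$g=\frac{\nu}{\Delta m^5},\qquad \beta=\left\lceil 4r\,2^m\,\frac{1+g}{g}\right\rceil .$$

*A test on two samples.* Consider the sets $S\subseteq\mathbb Z_m$ of size $2j$, for $1\le j\le t$. We call $j$ the *level* of $S$ and $\sum_{i\in S}i\in\mathbb Z_m$ its *label*. For a vector $s\in\mathbb R_{\ge0}^{\mathbb Z_m}$, give $S$ the weight
$$\omega_s(S)=\beta^{j(j+1)}\prod_{i\in S}s_i,$$
and let $N(s)$ be the sum of all weights. Each block $b$ has its own vector $s_b$.

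A tuple $\mathbf S=(S_1,\dots,S_r)$ reveals one slot in each block. The level of $S_b$ selects the slot, and the label of $S_b$ gives its contents. The tuple *refutes* a clause if all variables of the clause lie in revealed slots and the revealed values make it false.

Define $R(\mathbf S,\mathbf S')=(t/(t-1))^r$ if $\mathbf S$ refutes no clause and $S_b,S_b'$ have different levels for every $b$. Otherwise define $R(\mathbf S,\mathbf S')=0$. Put
$$A(s)=\sum_{\mathbf S,\mathbf S'}R(\mathbf S,\mathbf S')\prod_b\omega_{s_b}(S_b)\,\omega_{s_b}(S_b'),\qquad B(s)=\prod_bN(s_b).$$
When $B>0$, the ratio $A/B^2$ is the expectation of $R$ with all $2r$ sets drawn independently, in proportion to their weights.

*Satisfiable formulas.* Fix a satisfying assignment and a block. Apply the pairing property to the successive differences of its slot labels, starting from zero. This gives pairs such that $T_j=\{a_1,a_1',\dots,a_j,a_j'\}$ has the label of slot $j$, for every $j$. Set $s_i=\beta^{-j}$ on the $j$th pair, and $s_i=0$ elsewhere.

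Then $T_j$ has weight one. It consists of the $2j$ largest coordinates, so every other set of level $j$ has weight at most $1/\beta$. Hence $N(s)\le t+2^m/\beta$. Tuples made of sets $T_j$ refute nothing, and they contribute $(t(t-1))^r(t/(t-1))^r=t^{2r}$ to $A$. Therefore
$$(1+g)\frac{A}{B^2}\ \ge\ (1+g)\left(1-\frac{2r\,2^m}{\beta}\right)\ \ge\ 1+\frac g2.\tag{3}$$

*Unsatisfiable formulas.* Fix arbitrary positive vectors $s_b$, and let $p_{bj}$ be the probability of level $j$ in block $b$. Put
$$w_{bj}=\frac{t}{t-1}\,p_{bj}(1-p_{bj}),\qquad W_b=\sum_jw_{bj}=1-\frac t{t-1}\sum_j\Big(p_{bj}-\frac1t\Big)^2 .$$
We may generate the revealed information in two stages. First draw a label for every slot $(b,j)$, independently, from the distribution of the label of $S_b$ given level $j$. Then draw the levels. The first stage produces a complete assignment. Conditional on it, summing over $\mathbf S'$ shows that the expectation of $R$ is
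$$\sum_{j_1,\dots,j_r}\ \prod_bw_{bj_b}\cdot\mathbf 1[\text{the slots }(b,j_b)\text{ refute no clause}].\tag{4}$$

The assignment violates at least $\nu$ clauses, and each block meets at most $\Delta L$ clauses. We can therefore choose greedily at least $\nu/(3\Delta L)$ violated clauses whose sets of blocks are disjoint. Keeping only these clauses in the indicator can only increase (4), and the sum then factorizes. A block outside the chosen clauses contributes $W_b\le1$. A chosen clause contributes
$$\prod W_b-\prod w_{bj},$$
where both products range over its at most three slots $(b,j)$.

If one of these slots has $|p_{bj}-1/t|\ge1/(2t)$, the first product is at most $1-1/(4t^2)$. Otherwise each $w_{bj}$ is at least $1/(4t)$. In both cases the contribution is at most $1-(4t)^{-3}$. Since $192Lt^3\le m^5$, we obtain
$$\frac A{B^2}\le\exp\Big(-\frac{\nu}{192\Delta Lt^3}\Big)\le e^{-g}\le\frac1{1+g}.\tag{5}$$

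*The network.* Besides $Q$ and $E$, the node $C$ has two parents $U_{bi},U'_{bi}$ for each block $b$ and each $i\in\mathbb Z_m$. Let $u_{bi},u'_{bi}$ be the odds of their higher states, and put $s_{bi}=u_{bi}+u'_{bi}$. Write $f_{00},f_{01},f_{10},f_{11}$ for the probabilities of $c^1$ given the four joint states of $(Q,E)$.

When the odds are finite, each of these is a common positive factor times a multilinear polynomial in $(u,u')$, whose coefficients are the table entries. So any four multilinear polynomials with non-negative rational coefficients can be realized, up to a common positive factor.

The polynomial $B$ is multilinear in $(u,u')$. The polynomial $A$ has non-negative coefficients and degree at most two in each $s_{bi}$. In each of its monomials, replace every square $s_{bi}^2$ by $4u_{bi}u'_{bi}$. The result $\hat A$ is multilinear in $(u,u')$ and has non-negative coefficients. Since $4uu'\le(u+u')^2$, we have $\hat A\le A$, with equality when $u=u'$. Choose the table so that
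$$(f_{00},f_{01},f_{10},f_{11})\ \propto\ \big(1,\ B,\ B,\ (1+g)\hat A\big).$$

Here $\det J$ is a non-negative multiple of $F=f_{11}f_{00}-f_{10}f_{01}$. If $\varphi$ is unsatisfiable, (5) gives $F\le0$ for all positive finite odds, and by continuity for all root probabilities. Thus $I(P)\le0$ for all $P$.

If $\varphi$ is satisfiable, take $u=u'=s/2$ with $s$ as in (3). Then
$$\Omega=\frac{f_{11}f_{00}}{f_{10}f_{01}}\ge1+\frac g2.$$
Choose the prior of $Q$ so that the odds of $q^1$ given $(e^0,c^1)$ are $\Omega^{-1/2}$. The odds given $(e^1,c^1)$ are then $\Omega^{1/2}$. As $P(e^1)\to0$, the influence $I(P)$ tends to
$$\frac{\sqrt\Omega-1}{\sqrt\Omega+1}.$$
In (a) we have $g\ge\gamma_0n^{1/6}/\Delta$, so this limit exceeds $\varepsilon$ for large $n$. In (b) we have $n^{-5\delta}/\Delta\le g\le1$, so it exceeds $g/10$.

*Size.* By (2), $d=2mr+2=\Theta(n/\log n)$. In (b) this gives $g/10>d^{-\eta}$ for large $n$. There are at most $4^{mr}$ pairs of tuples, each giving at most $2^{mr}$ monomials, and all numbers have $\mathrm{poly}(n)$ bits. The network is thus built in time $2^{O(d)}=2^{o(n)}$. Since $d\log d=O(n)$, an algorithm with the stated running time would decide $\varphi$ in time $2^{o(n)}$. □

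These networks have $\mathrm{SZ}=2^{\Theta(d)}$. Under Gap-ETH, Theorems 5 and 6 therefore give the complexity $\mathrm{SZ}^{\Theta(\log\log\mathrm{SZ})}$, both for the exact problem and for every fixed margin.

### Probabilities Bounded Away from Zero

The table above has zero and very small entries. Without such entries, we can replace the functions $f_{ab}$ by polynomials of low degree. The next lemma shows that a constant number of bits per coordinate suffices to specify a good center of expansion.

Let $T_y^Df$ denote the Taylor polynomial of $f$ of degree $D$ at $y$, with $T^D_yf=0$ if $D<0$.

**Lemma 7** *Let $f$ be multilinear with $|f|\le1$ on $[0,1]^k$, and let $x\in[0,1]^k$. Let $y$ have independent coordinates with $16y_i\sim\mathrm{Binomial}(16,x_i)$. Then, for every integer $D$ and every $\rho\ge0$,*
$$\mathbb E\sup_{\|h\|_\infty\le\rho}\big|(f-T_y^Df)(x+h)\big|\le2^{-D}(1+4\rho)^k.$$

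**Proof** First let $\rho=0$. The claim is trivial for $D<0$, so assume $D\ge0$. Let $X$ have independent Bernoulli$(x_i)$ coordinates. The products $\prod_{i\in S}(X_i-x_i)$ are orthogonal, so
$$\sum_S(\partial_Sf(x))^2\prod_{i\in S}x_i(1-x_i)=\mathbb Ef(X)^2\le1.$$
Put $H_j=\sum_{|S|=j}\partial_Sf(x)\prod_{i\in S}(y_i-x_i)$. Each $y_i$ has mean $x_i$ and variance $x_i(1-x_i)/16$. Hence $\mathbb EH_j^2\le16^{-j}$ and $\mathbb E|H_j|\le4^{-j}$.

Now
$$f(y+\xi(x-y))=\sum_jH_j(1-\xi)^j,$$
and $T^D_yf(x)$ is obtained by deleting the powers of $\xi$ above $D$ and setting $\xi=1$. Terms with $j\le D$ are unaffected, and each other term changes by at most $2^j|H_j|$. The expected error is at most $\sum_{j>D}2^{-j}=2^{-D}$.

For general $\rho$, expand the multilinear polynomial $f-T_y^Df$ around $x$. Its derivative with respect to a set $S$ of coordinates is $\partial_Sf-T_y^{D-|S|}\partial_Sf$, and $|\partial_Sf|\le2^{|S|}$ on the cube. By the first part, this derivative has expected absolute value at most $4^{|S|}2^{-D}$ at $x$. Multiply by $\rho^{|S|}$ and sum over $S$. □

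The approximation is accurate only near $x$, so its global maximum may be spurious. We deal with this by making a good point an isolated local maximum, and then testing the true function on every connected component of the superlevel sets of the approximation.

**Theorem 8** *In polytree SQPNs whose numeric tables give every state conditional probability at least $\mu>0$,* GAP$_\varepsilon$ *has a randomized algorithm with one-sided error and running time*
$$\Big(\min\Big\{d,\ \log\frac d{\varepsilon\mu}\Big\}\Big)^{O(d)}\mathrm{poly}(\mathrm{SZ}).$$

**Proof** Let $\gamma$ be the largest power of two not exceeding $2\varepsilon\mu^2$. If $\gamma<2^{-d}$, use Theorem 5. Assume from now on that $\gamma\ge2^{-d}$.

*Reduction to one family.* For a non-negative matrix $M$, let $\operatorname{per}M=M_{11}M_{00}+M_{10}M_{01}$. Expanding the product shows that $\operatorname{per}(MM')\ge\operatorname{per}M\cdot\operatorname{per}M'$.

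Suppose that $I(P)\ge\varepsilon$. The denominator in (1) is at least $P(e^0,\mathbf c)P(e^1,\mathbf c)\ge\operatorname{per}J$, so $|\det J|/\operatorname{per}J\ge\varepsilon$. This ratio is submultiplicative and never exceeds one. It is therefore at least $\varepsilon$ for each factor of $J$ in Lemma 4. A factor of type (ii) has all entries at least $\mu$, so its determinant has absolute value at least $2\varepsilon\mu^2\ge\gamma$.

It thus suffices to give a procedure for type (ii) that, if $\max F\ge\gamma$, finds with probability at least $1/2$ a point of $[0,1]^k$ where $F>0$. Exchanging the columns handles negative signs. We repeat the procedure $O(\log\mathrm{SZ})$ times per family and sign, and treat type (i) exactly. We answer yes if the verified signs can be multiplied to give a positive sign. Such an answer is always correct.

*Isolation.* Put $\rho=\gamma/(16k)$, and let $K$ be the least power of two with $K\ge4k/\rho$. Put $\sigma=\gamma/(4kK)$ and $\tau=\sigma\rho/2$. Draw $w_1,\dots,w_k$ independently and uniformly from $\{\sigma,2\sigma,\dots,K\sigma\}$. Define
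$$G(x)=F(x)+w\cdot x,\qquad \Phi(w)=\max_{x\in[0,1]^k}G(x).$$
The function $\Phi$ is convex, and increasing one $w_i$ by $\sigma$ increases it by an amount in $[0,\sigma]$. With $\mathbf 1_i$ the $i$th unit vector, the second difference
$$\delta_i=\Phi(w+\sigma\mathbf 1_i)+\Phi(w-\sigma\mathbf 1_i)-2\Phi(w)$$
is therefore non-negative, and its sum over the $K$ values of $w_i$ telescopes to at most $\sigma$. So $\mathbb E\sum_i\delta_i\le k\sigma/K\le\tau/2$. With probability at least $1/2$, every $\delta_i$ is at most $\tau$. Assume this event.

Let $x^*$ maximize $G$, and let $x\in[0,1]^k$ satisfy $|x_i-x_i^*|\ge\rho$ for some $i$. Evaluating the two perturbed objectives at $x$ and $x^*$, in the appropriate order, gives $\delta_i\ge G(x)-\Phi(w)+\sigma\rho$. Hence
$$G(x)\le\Phi(w)-\tau\quad\text{whenever }\|x-x^*\|_\infty\ge\rho.\tag{6}$$
Let $\mathcal B$ be the set of points of the cube within distance $\rho$ of $x^*$ in this norm. Since $0\le w\cdot x\le\gamma/4$, we have $F(x^*)\ge3\gamma/4$. Since $|\partial_iF|\le4$ on the cube, we have $F\ge\gamma/2$ throughout $\mathcal B$.

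*Search in low degree.* Put $D=\lceil\log(1/\tau)\rceil+7=O(\log(2k/\gamma))$. For $y\in\{0,\frac1{16},\dots,1\}^k$, obtain $G_y$ from $G$ by replacing each $f_{ab}$ with $T^D_yf_{ab}$. We have $(1+4\rho)^k\le2$. By Lemma 7 at $x^*$, there is a $y$ for which the four uniform errors on $\mathcal B$ sum to at most $2^{3-D}$. For this $y$,
$$|G-G_y|\le2^{4-D}\le\tau/8\quad\text{on }\mathcal B.$$

The interval $(\Phi(w)-7\tau/8,\ \Phi(w)-\tau/8]$ contains a multiple $v$ of $\tau/2$, and $v\in[-2,2]$. Then $G_y(x^*)\ge v$. By (6), $G_y<v$ at all points of the cube at distance exactly $\rho$ from $x^*$. The connected component of $x^*$ in
$$\{x\in[0,1]^k:G_y(x)\ge v\}$$
therefore lies inside $\mathcal B$.

This superlevel set is the projection of the zero set of the single polynomial
$$(G_y(x)-v-z_0^2)^2+\sum_{i=1}^k\big(x_i(1-x_i)-z_i^2\big)^2,$$
which has $2k+1$ variables and degree $O(D)$. For all $17^k$ choices of $y$ and all $O(1/\tau)$ choices of $v$, apply Lemma 3 to this polynomial. Test the sign of $F$ at each returned zero. For the right $y$ and $v$, one of these zeros lies in the same component as a lift of $x^*$. It projects into $\mathcal B$, where $F>0$.

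Since $1/\tau=2^{O(d)}$, the total time is $D^{O(d)}\mathrm{poly}(\mathrm{SZ})$. Finally, $D=O(\min\{d,\log(d/(\varepsilon\mu))\})$. □

For $\varepsilon=2^{-\ell}$ with $8\log d\le\ell\le d$ and fixed $\mu$, this running time is $\ell^{O(d)}\mathrm{poly}(\mathrm{SZ})$. We now show that it cannot be improved.

**Theorem 9** *Let $\ell(d)$ be a non-decreasing, polynomial-time computable integer function such that $8\log d\le\ell(d)\le d$ and $\ell(d+1)\le2\ell(d)$ for all large $d$. Under ETH,* GAP$_{2^{-\ell(d)}}$ *cannot be solved in time $\ell(d)^{o(d)}\mathrm{poly}(\mathrm{SZ})$. This holds for polytrees with one non-root node, one earlier observation, and all numeric entries in $[1/4,3/4]$.*

**Proof** Pack $\varphi$ with a parameter $m$ to be chosen at the end, and put $k=2mr$.

*A multilinear system.* Give each block two vectors $\alpha,\alpha'\in[0,m]^m$, and identify $\mathbb Z_m$ with $\{0,\dots,m-1\}$. When both vectors are permutations of $\mathbb Z_m$, slot $j$ has the label $\alpha_j+\alpha'_j \bmod m$. By the pairing property, every assignment arises in this way.

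On permutations, the multilinear polynomial
$$\chi_{ja}(\alpha)=\frac{\prod_{i\ne j}(\alpha_i-a)}{\prod_{a'\in\mathbb Z_m\setminus\{a\}}(a'-a)}$$
is the indicator of $\alpha_j=a$. Its absolute value on $[0,m]^m$ is at most $m^{m-1}$. The indicator that a literal is false is a sum of at most $m^2$ products $\chi_{ja}(\alpha)\chi_{ja'}(\alpha')$. Multiplying over the literals of a clause gives a *clause polynomial*. It is multilinear because the literals lie in different blocks. It involves at most $6m$ coordinates and is bounded in absolute value by $\Gamma=m^{6m}$.

Put $\tau=1/(24\Gamma)$. Our system consists of twice each clause polynomial, together with
$$\tau^{-m}\prod_i(\alpha_i-a)$$
for each of the $2r$ vectors $\alpha$ and each $a\in\mathbb Z_m$. A satisfying assignment gives a common zero.

If $\varphi$ is unsatisfiable, then at every point some polynomial of the system has absolute value at least one. To see this, suppose that all polynomials of the second kind have absolute value below one. In each vector, every $a$ is then within $\tau$ of some coordinate. So each vector is within $\tau$ of a permutation, coordinate by coordinate. These permutations violate a clause, whose polynomial equals one there. Its partial derivatives are at most $2\Gamma/m$ in absolute value, so at our point it is at least $1-12\Gamma\tau=1/2$.

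After rescaling the domain to $[0,1]^k$, we have multilinear polynomials $g_1,\dots,g_s$ with $s\le k+\Delta n$. They are bounded in absolute value by an integer $\Lambda=2^{O(m^2\log m)}$.

*One determinant.* Put $K=2sk\Lambda^2$. For $x=(u,u')\in[0,1]^{2k}$, define
$$H(x)=\|u-u'\|_2^2+\frac1K\Big(\sum_jg_j(u)g_j(u')-\frac14\Big).$$
If $\varphi$ is satisfiable, taking $u=u'$ at a common zero gives $H=-1/(4K)$.

If $\varphi$ is unsatisfiable, use $|g_j(u)-g_j(u')|\le2\Lambda\sqrt k\,\|u-u'\|_2$ to obtain
$$\sum_jg_j(u)g_j(u')\ge\frac12\sum_jg_j(u)^2-\frac12\sum_j\big(g_j(u)-g_j(u')\big)^2\ge\frac12-K\|u-u'\|_2^2.$$
Thus $H\ge1/(4K)$ everywhere. In both cases $|H|\le k+1$, and $H-\sum_ix_i^2$ is multilinear.

Let $\lambda=1/(8k)$ and $B(x)=5/4+\lambda\sum_ix_i$. Define
$$f_{00}=\frac14,\qquad f_{01}=f_{10}=\frac B4,\qquad f_{11}=\frac{B^2-\lambda^2H}{4}.$$
The squares $x_i^2$ cancel in $f_{11}$, so all four functions are multilinear. Since $5/4\le B\le3/2$ and $\lambda^2|H|\le1/32$, they take values in $[1/4,3/4]$.

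Use their values at the vertices of the cube as the table of an observed node $C$. Its parents are two fair roots $Q,E$ and $2k$ ambiguous roots with probabilities $x_i$. Then $F=-\lambda^2H/16$, and (1) becomes
$$I(P)=\frac{F}{(f_{00}+f_{01}+f_{10}+f_{11})(f_{01}+f_{11})}.$$
The denominator is at most $9/2$. So $I(P)<0$ for all $P$ if $\varphi$ is unsatisfiable, and $I(P)\ge\lambda^2/(288K)$ for some $P$ if it is satisfiable.

*Parameters.* Let $m(d)$ be the largest power of two not exceeding $\ell(d)^{1/3}$. Above a fixed threshold, which ensures $m(d)\ge32$ and the assumptions on $\ell$, choose the least $d$ with
$$d\ge\frac{32n}{\log m(d)}+4m(d)(2\Delta+1)+2,$$
and take $m=m(d)$. By (2), $2k+2\le d$. Add ambiguous parents that the table ignores until $C$ has exactly $d$ parents.

Also by (2), $n\le k^2$, so $s\le2k^3$ for large $n$. The margin is therefore at least
$$d^{-7}\,2^{-O(m^2\log m)}\ \ge\ 2^{-7\ell(d)/8}\,2^{-\ell(d)/8}=2^{-\ell(d)}$$
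for large $n$.

The minimality of $d$ and the inequality $\ell(d)\le2\ell(d-1)$ give $d\log\ell(d)=O(n)$. As $n$ grows, so do $d$ and $\ell(d)$, and hence $d=o(n)$. The table has $2^{d+1}$ entries of $\mathrm{poly}(d)$ bits and is built in time $2^{O(d)}$. An algorithm with the stated running time would thus decide $\varphi$ in time $2^{o(n)}$. □

## Conclusion

The single-observation algorithm for binary polytree SQPNs extends to a new observation that follows arbitrarily many earlier ones, at a cost of $2^{O(d\log d)}$ in place of $2^{O(d)}$. Under ETH this increase is already necessary with one earlier observation. Under Gap-ETH it remains necessary when we only wish to detect that a probability can move from almost zero to almost one. When numeric entries are at least $1/4$, the randomized complexity for margin $2^{-\ell}$ is $\ell^{\Theta(d)}\mathrm{poly}(\mathrm{SZ})$ in the range of Theorem 9, under randomized ETH.

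Three questions remain open. We do not know whether ETH alone gives Theorem 6(a), or whether Theorem 8 can be derandomized. For tables bounded away from zero, we have not determined the complexity at margins larger than $d^{-8}$.
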